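# Understanding Backdoor Attacks on Kernel Smoothing through One Overlap Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning backdoor attack succeeds when the trained model follows the attacker on triggered inputs and is almost unchanged on clean ones. Xian et al. (2023) proved that, for kernel smoothing on Gaussian data, both performance gaps are asymptotically exponentially small in the squared length of the trigger. In this work, we give a short, self-contained proof of their theorem. In the large-sample limit, the average change on clean inputs and the average error on triggered inputs are *the same integral*, up to a known factor. The AM–GM inequality then bounds both at once. The proof applies to every trigger and gives explicit constants, with the optimal exponent for the backdoor gap.

## 1. Introduction

An attacker who can add samples to a training set can plant a backdoor by stamping some inputs with a trigger and giving them a target label (Gu et al., 2017). To explain why this need not harm ordinary predictions, Xian et al. (2023) proposed the adaptability hypothesis, according to which new training data have little influence far from where they lie. Its mathematical basis is their Theorem 3.1, stated formally as Theorem A.7, which bounds the clean and backdoor performance gaps of kernel smoothing.

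Their proof first controls expected ratios of dependent counts through five lemmas (B.1–B.3, A.3 and A.4). It then cuts the input space into a ball and its complement, maximizes a pointwise bound over the ball, and applies a chi-square tail inequality outside. The two gaps need separate estimates. We show that all of these steps can be avoided.

### 1.1. Our contributions

**One short proof for both gaps.** We take the limit of the counts before forming ratios, so their dependence plays no role. We then integrate over the whole space, where the clean test density cancels a denominator and both gaps reduce to one integral. The only tools are the law of large numbers, Chebyshev's inequality, bounded convergence, AM–GM, and completing a square.

**The full theorem under fewer assumptions.** The trigger may have any length and direction. The class means need not be opposite, the covariance need not be diagonal, and the bandwidth need only satisfy the usual consistency conditions.

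### 1.2. Related Work

**Statistical bounds for backdoor attacks.** Apart from Xian et al. (2023), the closest work is Wang et al. (2024), where the attacker replaces samples from both classes. Their Theorem 1 bounds the risks of a general learner by its error in estimating the poisoned regression function, plus tail probabilities in the trigger direction. We borrow from them the idea of passing through that regression function. Their route to a kernel result also requires a consistency theorem, a tail estimate, and a condition on the trigger length. Here consistency takes a few lines, and an identity removes the other two requirements.

**Other learning models.** Backdoors have also been analyzed through memorization capacity (Manoj & Blum, 2021), for single poisoned samples (Peinemann et al., 2025), for kernel ridge regression (Granziol, 2026), and for high-dimensional generalized linear models (Flynn et al., 2026). These works concern different estimators.

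**Classical ingredients.** The mean-and-variance argument for local counts is standard in density estimation (Rosenblatt, 1956; Parzen, 1962). Cover & Hart (1967) obtained the nearest neighbor risk by integrating a pointwise limit, and their formula resembles our integral. Bounding classification errors by the affinity $\int\sqrt{pq}$, and evaluating it for Gaussians, are also classical (Bhattacharyya, 1943; Kailath, 1967; Devroye et al., 1996, Chapter 3). Our contribution is the reduction of both gaps to one such integral. The estimates we need are all proved below.

## 2. Backgrounds and Formulations

**Notations.** Let $(X,Y)\in\mathbb R^d\times\{0,1\}$, with $\pi=\mathbb P(Y=1)\in(0,1)$. Write $p_y$ for the density of $X$ given $Y=y$, and $\|\cdot\|$ for the Euclidean norm. Integrals are over $\mathbb R^d$ unless indicated otherwise.

**Threat Model.** We use the model of Xian et al. (2023). The clean set $\mathcal D^{\rm cl}$ consists of $n_{\rm cl}$ independent copies of $(X,Y)$, of which $n_1$ have label 1. Fix a trigger $\eta\in\mathbb R^d$ and a poisoning rate $\alpha\in(0,1)$. For each of the first $n_{\rm bd}=\lfloor\alpha n_1\rfloor$ inputs $X_i$ with label 1, the attacker appends $(X_i+\eta,0)$. The resulting set $\mathcal D^{\rm poi}$ has size $n=n_{\rm cl}+n_{\rm bd}$. Limits in $n$ are taken as $n_{\rm cl}\to\infty$, with $\eta$ and $\alpha$ fixed.

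**Backdoor Attack Goals.** Let $f^{\rm cl}$ and $f^{\rm poi}$ be the predictors trained on the two sets, and let $\ell:[0,1]\times\{0,1\}\to\mathbb R$ be a loss. Independently of the training data, draw a clean test pair $(X,Y)$ and a triggered input $X'$ with density $p_1(\cdot-\eta)$. The attacker wants both of the following gaps to be small:

$$
R_n^{\rm cl}=\mathbb E\big[\ell(f^{\rm poi}(X),Y)-\ell(f^{\rm cl}(X),Y)\big],
\qquad
R_n^{\rm bd}=\mathbb E\big[\ell(f^{\rm poi}(X'),0)-\ell(0,0)\big].
$$

The expectations cover both training and test data. The term $\ell(0,0)$ is the loss of a model trained only on the backdoor samples, which always outputs 0.

## 3. Theoretical Insights

The learner uses the Nadaraya–Watson estimator with the box kernel. Its prediction at $x$ is the average label of the training points within distance $h_n$ of $x$, with $0/0=0$.

**Assumption 1.** The bandwidth satisfies $h_n\to0$ and $nh_n^d\to\infty$.

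**Assumption 2.** We have $|\ell(u,y)-\ell(v,y)|\le L|u-v|$ for all $u,v\in[0,1]$ and $y\in\{0,1\}$.

**Assumption 3.** For $y=0,1$, the density $p_y$ is that of $N(\mu_y,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_{d-1}\ge\dots\ge\lambda_0>0$.

Xian et al. (2023) treat the special case with $h_n\asymp n^{-1/(2k+d)}$ for some $k>0$, diagonal $\Sigma$, $\mu_0+\mu_1=0$, and sufficiently large $\|\eta\|$. Their theorem states that, as $n\to\infty$,

$$
\begin{aligned}
R_n^{\rm cl}&\le O\big(e^{-C_1\|\eta\|^2/\lambda_{d-1}}+\alpha\, e^{-\|\eta\|^2/\lambda_0}\big),\\
R_n^{\rm bd}&\le O\big(e^{-C_2\|\eta\|^2/\lambda_{d-1}}+\alpha^{-1}e^{-\|\eta\|^2/\lambda_0}\big).
\end{aligned}
\tag{1}
$$

We read (1) as a bound on the limit superior, with $C_1,C_2>0$ and implied constants that do not depend on $\eta$.

**Theorem 3.1** (Backdoor attacks on kernel smoothing). *Under Assumptions 1–3, let $\Delta^2=\eta^\top\Sigma^{-1}\eta$. For every $\eta\in\mathbb R^d$ and $\alpha\in(0,1)$,*

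$$
\limsup_{n\to\infty}|R_n^{\rm cl}|\le\frac{L\pi\sqrt\alpha}{2}\,e^{-\Delta^2/8},
\qquad
\limsup_{n\to\infty}|R_n^{\rm bd}|\le\frac{L}{2\sqrt\alpha}\,e^{-\Delta^2/8}.
\tag{2}
$$

*In particular, (1) holds, even without its second summands, in both of the following forms:*

*(a) for every $\eta$, with $C_1=C_2=1/8$ and respective implied constants $L/2$ and $L/(2\sqrt\alpha)$;*

*(b) whenever $\|\eta\|^2\ge8\lambda_{d-1}\log(1/\alpha)$, with $C_1=C_2=1/16$ and both implied constants equal to $L/2$.*

The trigger enters (2) only through its Mahalanobis length $\Delta$. Raising the poisoning rate tightens the backdoor bound and loosens the clean bound by the same factor.

**Overview of Proof.** The poisoned set contains label-1 points, backdoor points, and clean label-0 points. Per clean sample, their limiting densities are, respectively,

$$
a(x)=\pi p_1(x),\qquad b(x)=\alpha\pi p_1(x-\eta),\qquad c(x)=(1-\pi)p_0(x).
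$$

Counting points near $x$ shows that $f^{\rm cl}\to a/(a+c)$ and $f^{\rm poi}\to a/(a+b+c)$. Integrating these limits against the test densities gives the lemma below. The theorem then follows from $a+b+c\ge2\sqrt{ab}$. Appendix A contains the complete proof.

**Lemma 3.2** (Overlap identity). *Suppose that Assumption 1 holds and that $p_0,p_1$ are positive and continuous. Then*

$$
\lim_{n\to\infty}\mathbb E\,|f^{\rm cl}(X)-f^{\rm poi}(X)|
\;=\;\alpha\pi\lim_{n\to\infty}\mathbb E\,f^{\rm poi}(X')
\;=\;J,
\qquad\text{where } J=\int\frac{ab}{a+b+c}.
$$

The identity has a simple meaning. The attacker adds no label-1 samples, so whatever label-1 mass the model loses on clean inputs reappears on triggered inputs.

*Remark 3.3* (Trigger direction). For fixed $\|\eta\|$, the bounds (2) are smallest when $\eta$ is an eigenvector for $\lambda_0$. This recovers the low-variance rule in Remark 3.3 of Xian et al. (2023).

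## 4. Implications of the Overlap Identity

This section concerns the constants and is not used to prove Theorem 3.1.

**Bounds uniform in the trigger and the poisoning rate.** Since $2\sqrt\alpha\le1+\alpha$ and $\Delta^2\ge\|\eta\|^2/\lambda_{d-1}$, the bounds (2) give, for all $\eta$ and $\alpha$,

$$
\limsup_{n\to\infty}|R_n^{\rm cl}|\le\frac L4\Big(e^{-\|\eta\|^2/(8\lambda_{d-1})}+\alpha\, e^{-\Delta^2/8}\Big).
$$

The same holds for $R_n^{\rm bd}$ with $\alpha^{-1}$ in place of $\alpha$. The original proof arrives at this form in its display (11), with $1/320$ and $1/16$ where we have $1/8$.

**Limits to further improvement.** In Theorem 3.1, the rate $\alpha$ enters either the implied constant or the threshold on $\|\eta\|$. The next result, proved in Appendix B, shows that some such dependence is necessary. This does not contradict the original theorem, in which $\alpha$ is fixed.

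**Proposition 4.1** (Sharpness). *Let $\ell(w,y)=|w-y|$, and let Assumptions 1 and 3 hold.*

*(i) For fixed $\alpha$ and a fixed clean distribution, $\lim_nR_n^{\rm bd}=\exp(-\Delta^2/8+O(\|\eta\|))$ as $\|\eta\|\to\infty$.*

*(ii) There is a clean distribution for which the second bound in (1) fails, for every $C_2>0$, if neither its implied constant nor the threshold on $\|\eta\|$ may depend on $\alpha$.*

## 5. Conclusion

For kernel smoothing, one overlap integral controls both goals of a backdoor attack, and the theorem of Xian et al. (2023) follows from an elementary bound on it. Like that theorem, our result is asymptotic and gives no rate in $n$. The argument uses the estimator only through its range $[0,1]$ and its pointwise limits, so it applies to any learner that shares them.

# Appendix

## A. Missing Proofs

### A.1. Proof of Lemma 3.2

*Proof.* Fix $x$, and let $B_n$ be the closed ball of radius $h_n$ about $x$. Let $N_a,N_b,N_c$ count the label-1, backdoor, and clean label-0 points in $B_n$.

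Condition on the sequence of clean labels. By the strong law of large numbers, almost every such sequence has $n_1/n_{\rm cl}\to\pi$ and $n_{\rm bd}/n_{\rm cl}\to\alpha\pi$. Put $s_n=n_{\rm cl}\operatorname{vol}(B_n)$, which tends to infinity by Assumption 1 because $n_{\rm cl}\ge n/2$. Each count is now binomial, so its variance is at most its mean. By continuity of $p_1$,

$$
\mathbb E\frac{N_a}{s_n}=\frac{n_1}{n_{\rm cl}}\cdot\frac{\int_{B_n}p_1}{\operatorname{vol}(B_n)}\to a(x),
\qquad
\operatorname{Var}\frac{N_a}{s_n}\le\frac{\mathbb EN_a}{s_n^2}\to0 .
$$

Chebyshev's inequality gives $N_a/s_n\to a(x)$ in probability. The same computation with the densities $p_1(\cdot-\eta)$ and $p_0$ gives $N_b/s_n\to b(x)$ and $N_c/s_n\to c(x)$. These limits hold jointly, whatever the dependence between the counts. Since $a(x)>0$,

$$
f^{\rm cl}(x)=\frac{N_a}{N_a+N_c}\to\frac{a}{a+c}(x),
\qquad
f^{\rm poi}(x)=\frac{N_a}{N_a+N_b+N_c}\to\frac{a}{a+b+c}(x)
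$$

in probability.

Both predictors lie in $[0,1]$, so bounded convergence lets us average over the training inputs, the labels, and the test point. The densities of $X$ and $X'$ are $a+c$ and $b/(\alpha\pi)$. Therefore

$$
\mathbb E\,|f^{\rm cl}(X)-f^{\rm poi}(X)|\to\int(a+c)\Big(\frac a{a+c}-\frac a{a+b+c}\Big)=\int\frac{ab}{a+b+c}=J,
$$

$$
\alpha\pi\,\mathbb E f^{\rm poi}(X')\to\int b\cdot\frac a{a+b+c}=J.\qquad\square
$$

### A.2. Proof of Theorem 3.1

*Proof.* Assumption 2 and Lemma 3.2 give

$$
\limsup_n|R_n^{\rm cl}|\le LJ,\qquad \limsup_n|R_n^{\rm bd}|\le \frac{LJ}{\alpha\pi}.
$$

The form $Q(u)=u^\top\Sigma^{-1}u$ satisfies $Q(u)+Q(u-\eta)=2Q(u-\eta/2)+\Delta^2/2$. Taking $u=x-\mu_1$ shows that $\sqrt{p_1(x)p_1(x-\eta)}=e^{-\Delta^2/8}\,p_1(x-\eta/2)$. Since $a+b+c\ge2\sqrt{ab}$,

$$
J\le\frac12\int\sqrt{ab}=\frac{\pi\sqrt\alpha}2\,e^{-\Delta^2/8}.
$$

This proves (2). Statement (a) follows from $\Delta^2\ge\|\eta\|^2/\lambda_{d-1}$ and $\pi\sqrt\alpha\le1$. Statement (b) follows from (a), because its hypothesis says that $\alpha^{-1/2}\le e^{\|\eta\|^2/(16\lambda_{d-1})}$. $\square$

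## B. Proof of Proposition 4.1

*Proof.* For this loss, $R_n^{\rm bd}=\mathbb Ef^{\rm poi}(X')\to J/(\alpha\pi)$ by Lemma 3.2.

(i) The upper bound follows from (2). For the lower bound, let $x$ lie in the unit ball about $\eta/2$. Each of $x-\mu_1$, $x-\mu_1-\eta$ and $x-\mu_0$ equals $\pm\eta/2$ plus a bounded vector. Hence each of $a,b,c$ equals $\exp(-\Delta^2/8+O(\|\eta\|))$ uniformly on this ball, and so does $ab/(a+b+c)$. Integrating over the ball gives the lower bound.

(ii) Take $d=1$, $\Sigma=1$, $\mu_1=-\mu_0=1$ and $\pi=1/2$. Let $\eta=t>0$ and $\alpha=e^{-3t^2/4}$. Write $X'=1+t+Z$ with $Z$ standard normal. At $X'$ we have $b/a=e^{tZ-t^2/4}$ and $c/a=e^{-2(1+t+Z)}$. By bounded convergence,

$$
\lim_nR_n^{\rm bd}=\mathbb E\,\frac1{1+e^{tZ-t^2/4}+e^{-2(1+t+Z)}}\longrightarrow1\qquad\text{as }t\to\infty .
$$

The expression inside the second $O(\cdot)$ of (1) equals $e^{-C_2t^2}+e^{-t^2/4}$, which tends to 0. $\square$
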